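\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{asspt}[theorem]{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\m}{\mathsf{m}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}

\title{Position Snapshots Determine Generic Langevin Dynamics\\ with Hidden Velocities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In trajectory inference, the law of a stochastic process must be reconstructed from unpaired samples of its time marginals. When part of the state is hidden, the existing consistency theory assumes an observability condition, which it verifies only for linear dynamics. We prove observability for the basic nonlinear example: Langevin particles on the $d$-torus whose positions are observed and whose velocities are hidden. The potential, friction, noise level and initial phase-space law are all unknown, and we assume only that the initial velocities are sub-Gaussian. For \emph{every} $C^2$ potential, the position marginals on any time interval determine the force up to an explicit scale factor. For a \emph{generic} potential they determine all four unknowns, and hence the law of the latent trajectories, unless the population is in thermal equilibrium. We give an explicit sufficient condition on the potential and show that the conclusion is generic in both measure and category. We also construct an estimator that is consistent with one sample per time point, and show that entropy minimization selects the wrong path law in this model.
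\end{abstract}

\section{Introduction}
Many experiments measure a different sample of individuals at each time, so that no individual is seen twice. If the whole state is measured and the drift is a gradient, the marginals still determine the law of the trajectories \citep{hashimoto,lavenant}. Often the whole state is not measured. The standard example is a population with inertia, for which we see positions but not velocities.

\citet{gu} formulate trajectory inference with hidden states. Their guarantees rest on \emph{ensemble observability}: within a class of unknown potentials, the observed marginals should determine the latent ones. They check this for linear dynamics with an unknown constant force, and leave other classes of potentials open. The question is whether hidden velocities and an unknown force can be recovered together at all.

There are reasons to doubt it. The data form a function of $d+1$ variables, whereas the initial law alone is a function of $2d$ variables. Moreover, the position density $\rho_t$ of frictionless particles with phase-space density $f_t$ in a potential $\Psi$ satisfies
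\[
\partial_t^2\rho_t=\nabla\cdot(\rho_t\nabla\Psi)+\nabla^2:\int v\otimes v\,f_t\,dv .
\]
So the force is confounded with a hidden pressure.

We show that the answer is nevertheless positive in every dimension. If the friction and noise level are known, position snapshots always determine the force (Theorem~\ref{thm:force}). For generic potentials they determine the force, friction, noise level and initial law together, with thermal equilibrium as the only exception (Theorem~\ref{thm:main}). Genericity is required of the true potential alone. The initial law and the competing model are arbitrary.

\textbf{Related works}
For fully observed gradient diffusions with known diffusivity, identifiability is due to \citet{hashimoto} and \citet{lavenant}. The latter work also proves consistency of a minimum entropy estimator, which \citet{chizat} compute by mean-field Langevin dynamics. The result closest in form to ours is that of \citet{guan}: drift and diffusivity are jointly identifiable exactly when the process is out of equilibrium. \citet{yu} treat general uniformly elliptic diffusions for a residual set of initial laws. All of these works observe the full state.

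For hidden states, \citet{zeng} study ensemble observability of known linear systems. Methods with latent velocities include those of \citet{chen}, \citet{gu} and \citet{hong}. \citet{sergeev} note that the available identifiability theorems do not cover second-order dynamics. \citet{wang} find numerically that fitting an autonomous latent SDE to position snapshots of noisy oscillators recovers their temporal correlations well. Theorems of Runge--Gross type recover an analytic, time-dependent potential from the density, but require the initial phase-space law to be \emph{known} \citep{chan,lebouedec}. Joint recovery of a coefficient and an initial state is studied for one-dimensional wave and diffusion equations by \citet{feiz}. We know of no earlier theorem that recovers a nonparametric force and a hidden phase-space law from position marginals.

Our proofs adapt several classical ideas. Time analyticity combines the parameter trick of \citet{angenent} with complex scaling \citep{aguilar}. The long-time estimate uses velocity averaging \citep{glps}; with positive friction it is a weak form of the known return to equilibrium \citep{villani}. Time-dependent exponential Fourier weights appear in \citet{morimoto}, and the treatment of subexponential convolutions goes back to \citet{chover}.

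\textbf{Notation}
The torus $\T=(\R/2\pi\Z)^d$ carries its uniform probability measure, and $\Psi=\sum_{q\in\Z^d}\hat\Psi(q)e^{iq\cdot x}$. All potentials are real and have mean zero. We write $\|\cdot\|$ for $L^2$ norms and $H(\cdot|\cdot)$ for relative entropy. For a law $\mu$ on $\T\times\R^d$, let $\|\mu\|_{\psi_2}=\inf\{a>0:\int e^{|v|^2/a^2}d\mu\le2\}$. Positive constants $C$ and $c_0$ may change from line to line.

\section{Latent Trajectory Inference with Hidden Velocities}
The latent state $(X_t,V_t)\in\T\times\R^d$ follows
\begin{equation}\label{eq:sde}
dX_t=V_t\,dt,\qquad dV_t=-\nabla\Psi(X_t)\,dt-\gamma V_t\,dt+\sqrt\tau\,dB_t,\qquad (X_0,V_0)\sim\mu .
\end{equation}
We call $\m=(\Psi,\gamma,\tau,\mu)$ a \emph{model}. Its path law on $[0,1]$ is $\mathbf P$. The law of $(X_t,V_t)$ is $f_t$ and the law of $X_t$ is $\rho_t$; the same letters denote their densities. Only $\rho_t$ is observed. Primes mark the objects attached to a second model $\m'$.

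\begin{definition}[Snapshot equivalence]
We write $\m\sim\m'$ if $\rho_t=\rho'_t$ for all $t\in[0,1]$.
\end{definition}

A model is an \emph{equilibrium} if $\gamma>0$ and $\mu\propto e^{-(\Psi(x)+|v|^2/2)/\theta}$, where $\theta=\tau/(2\gamma)$ is the temperature. Such a model is stationary. Two equilibria with $\Psi/\theta=\Psi'/\theta'$ are therefore equivalent.

\textbf{Theoretical assumptions}
The following is assumed of every model, true or competing.
\begin{asspt}
$\Psi\in C^2(\T)$, $\gamma\ge0$, $\tau>0$ and $\|\mu\|_{\psi_2}<\infty$.
\end{asspt}
The law $\mu$ may be singular, and positions and velocities may be arbitrarily dependent. Models are topologized by $C^2$ convergence of $\Psi$, convergence of $(\gamma,\tau)$, and weak convergence of $\mu$.

With $\gamma=0$, equation \eqref{eq:sde} is the ``constant velocity'' model of target tracking, subject to an unknown force. It differs from the SDE of \citet{gu} in that force and noise act on the velocity alone, and the potential depends only on position. Section~\ref{sec:examples} shows that time-dependent potentials are not identifiable.

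\section{Identifiability and Estimation}

\subsection{Recovering the force}
The Fokker--Planck equation of \eqref{eq:sde} is degenerate and its coefficients are only $C^1$. Its solutions are nonetheless analytic in time.

\begin{proposition}[Time analyticity]\label{prop:analytic}
The map $t\mapsto f_t$ is real-analytic from $(0,\infty)$ to $L^1(\T\times\R^d)$.
\end{proposition}

In particular, if $\rho_t=\rho_t'$ on a set of times with an accumulation point in $(0,\infty)$, then $\rho_t=\rho'_t$ for all $t\ge0$. The window $[0,1]$ can thus be replaced by any interval, and the force can be read off at large times.

\begin{theorem}[Force]\label{thm:force}
If $\m\sim\m'$, then one of the following holds:
\begin{enumerate}[(i)]
\item $\Psi=\Psi'=0$;
\item $\gamma,\gamma'>0$ and $\gamma\Psi/\tau=\gamma'\Psi'/\tau'$;
\item $\gamma=\gamma'=0$ and $\Psi/\tau=\Psi'/\tau'$.
\end{enumerate}
In particular, $\Psi'=\Psi$ whenever $(\gamma',\tau')=(\gamma,\tau)$.
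\end{theorem}

Without friction there is no equilibrium and $\rho_t$ flattens out. The potential is then found in the correction of order $1/t$. Both results are proved in Appendix~\ref{app:force}.

\subsection{Recovering the latent trajectories}
Velocities are revealed by small ripples in the potential, because slow particles respond to a ripple more strongly than fast ones. The next definition asks for ripples at every place and in every direction.

Let $\cG$ be the space of potentials with $\sup_q e^{\sqrt{|q|}}|\hat\Psi(q)|<\infty$. It is contained in $C^\infty$ and contains all real-analytic potentials.

\begin{definition}[Rich potentials]
Let $\Psi\in\cG$ and let $\omega\in\R^d$ be a unit vector. A sequence $A\in\ell^\infty(\Z^d)$ is a \emph{pattern} of $\Psi$ in direction $\omega$ if there are $q_n\in\Z^d$ with
\begin{equation}\label{eq:pattern}
|q_n|\to\infty,\qquad q_n/|q_n|\to\omega,\qquad e^{\sqrt{|q_n|}}\,\hat\Psi(l-q_n)\to A(l)\quad\text{for all }l\in\Z^d .
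\end{equation}
We call $\Psi$ \emph{rich} if the following holds for a dense set of directions $\omega$: whenever $u\in\ell^1(\Z^d)$ satisfies $\sum_lA(l)u(k+l)=0$ for all $k$ and all patterns $A$ in direction $\omega$, then $u=0$.
\end{definition}

For example, let $p_j\in\Z^d\setminus\{0\}$ satisfy $|p_{j+1}|-|p_j|\to\infty$, with $p_j/|p_j|$ accumulating at every unit vector. For real-analytic $\Psi_0$ and $\delta\ne0$, the potential
\begin{equation}\label{eq:explicit}
\Psi_0+\delta\sum_je^{-\sqrt{|p_j|}}\cos(p_j\cdot x)
\end{equation}
has the pattern $\frac\delta2\mathbf 1_{\{0\}}$ in every direction, so it is rich.

\begin{theorem}[Identifiability]\label{thm:main}
There is a set $\cO$ of potentials with the following property. If $\m$ has potential $\Psi\in\cO$ and $\m'$ is any model with $\m'\sim\m$, then
\[
\m'=\m,\qquad\text{or}\qquad \m\text{ and }\m'\text{ are both equilibria and }\Psi/\theta=\Psi'/\theta'.
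\]
The set $\cO$ is large in three senses.
\begin{enumerate}[(i)]
\item It contains every rich potential.
\item For every $\Psi_0\in\cG$ and $\delta\ne0$, it almost surely contains $\Psi_0+\delta\sum_q\xi_qe^{-\sqrt{|q|}}\cos(q\cdot x)$. Here $q$ runs over one representative of each pair $\pm q\neq0$, and the $\xi_q$ are independent and uniform on $[-1,1]$.
\item For $r=2,3,\dots,\infty$, the set $\cO\cap C^r$ is a dense $G_\delta$ in the space of $C^r$ potentials.
\end{enumerate}
\end{theorem}

Part (ii) says that $\cO$ is prevalent in $\cG$, in the spirit of \citet{hunt}. One set $\cO$ serves for all $(\gamma,\tau,\mu)$. When $(\gamma,\tau)$ is known, the exception for equilibria disappears. This is ensemble observability against the class of \emph{all} $C^2$ competitors. For a known rich potential even less data is needed: the single marginal $\rho_1$ determines $f_1$ (Proposition~\ref{prop:velocity}). The proofs are in Appendix~\ref{app:main}.

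\subsection{A consistent estimator}
The usual route from marginals to trajectories is to minimize relative entropy with respect to the force-free dynamics. This fails for \eqref{eq:sde}, even when $\gamma$ and $\tau$ are known.

\begin{proposition}\label{prop:entropy}
Let $\gamma>0$ and $\Psi\neq0$. Let $\mathbf P$ and $\mathbf W$ be the equilibrium path laws for $(\Psi,\gamma,\tau)$ and $(0,\gamma,\tau)$. Then $\mathbf P$ does not minimize $H(\cdot|\mathbf W)$ among path laws with the same position marginals.
\end{proposition}
\begin{proof}
The equilibrium law $\mathbf P^c$ for $(c\Psi,\gamma/c,\tau)$ has temperature $c\theta$. Its position marginal $\rho$ does not depend on $c$. By Girsanov's theorem,
\[
H(\mathbf P^c|\mathbf W)=\int\rho\log\rho+\frac d2(c-1-\log c)+\frac1{2\tau}\Big(c^2\int|\nabla\Psi|^2\rho+\gamma^2(1-1/c)^2\,c\,\theta\,d\Big).
\]
The derivative at $c=1$ is $\tau^{-1}\int|\nabla\Psi|^2\rho>0$.
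\end{proof}

The variational argument of \citet{gu} applies observability to arbitrary path laws with the observed marginals. Proposition~\ref{prop:entropy} shows that, for \eqref{eq:sde}, observability within the model class cannot replace that step. We therefore optimize over models.

At times $0\le t_1<\dots<t_T\le1$, we observe independent samples $Y_{i,j}\sim\rho_{t_i}$ for $1\le j\le N_i$, where $N_i\ge1$. The design may depend on $T$. Put $t_{T+1}=1$, $\Delta t_i=t_{i+1}-t_i$ and $h_T=\max(t_1,\max_i\Delta t_i)$. For $(n,k)\in\Z\times\Z^d$, let $e_{n,k}(t,x)=e^{\mathrm i(2\pi nt+k\cdot x)}$ and define
\[
S_{n,k}(\m)=\int_0^1\!\!\int e_{n,k}(t,x)\,\rho_t(dx)\,dt,\qquad
\hat S_{n,k}=\sum_{i=1}^T\frac{\Delta t_i}{N_i}\sum_{j=1}^{N_i}e_{n,k}(t_i,Y_{i,j}).
\]
Fix a Sobolev exponent $s>2+d/2$ and set
\[
\mathrm{Fit}(\m)=\sum_{n,k}2^{-|n|-|k|}|S_{n,k}(\m)-\hat S_{n,k}|^2,\qquad
J(\m)=\|\Psi\|_{H^s}+\gamma+\tau+\tau^{-1}+\|\mu\|_{\psi_2}.
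\]

\begin{theorem}[Consistency]\label{thm:consistency}
Suppose the true model $\m$ is not an equilibrium and $\Psi\in\cO\cap H^s$. Let $\lambda_T\to0$ with $h_T/\lambda_T\to0$, and let $\hat\m_T$ be a measurable minimizer of $\lambda_T^{-1}\mathrm{Fit}+J$ over all models. Then, in probability, $\hat\m_T\to\m$ and the path law of $\hat\m_T$ converges weakly to $\mathbf P$.
\end{theorem}

The proof is in Appendix~\ref{app:consistency}.

\section{Examples}\label{sec:examples}
Three examples show which hypotheses cannot be removed.

\textbf{Symmetric potentials}
Suppose $\Psi$ does not depend on $x_1$. Let $X_0^1$ be uniform, and let $X_0^1$, $V_0^1$ and the block of remaining coordinates be independent. Then $\rho_t$ does not depend on the law of $V_0^1$. So Theorem~\ref{thm:main} cannot hold for all potentials. It fails for $\Psi=0$, and an arbitrarily small force restores it.

\textbf{Time-dependent potentials}
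Fix $(\gamma,\tau)$ and a potential $U\neq0$. Let $\vartheta$ be any positive solution of $\dot\vartheta=\tau-2\gamma\vartheta$. The probability density $f_t\propto e^{-U(x)-|v|^2/(2\vartheta(t))}$ solves the Fokker--Planck equation for the potential $\vartheta(t)U$. Different values of $\vartheta(0)$ give different forces and the same position marginals.

\textbf{Noiseless dynamics}
Let $\gamma=\tau=0$ and let $\Psi$ be arbitrary. Minimizing $\int_0^1(|\dot x|^2/2-\Psi(x))\,dt$ over a nontrivial homotopy class of loops gives a periodic orbit. The invariant law on this orbit and its time reversal have equal position marginals and opposite, nonzero mean velocities. For Hamiltonian motion, therefore, \emph{no} potential is observable.

\section{Conclusion}
For a generic landscape, position snapshots of a Langevin population out of equilibrium determine its whole latent dynamics, and they determine the shape of the landscape in all cases. These results are qualitative. They use analytic continuation and arbitrarily fine spatial scales, and we prove no convergence rate. Our estimator solves a nonconvex problem, for which we give no efficient algorithm. We also do not describe the complement of $\cO$. In particular, Theorem~\ref{thm:main} does not decide the case of a given real-analytic potential.

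\appendix

\section{The Kinetic Equation in Fourier Variables}\label{app:fourier}
For $k\in\Z^d$ and $\eta\in\R^d$, let $\mathcal Fh(k,\eta)=\int e^{i(k\cdot x+\eta\cdot v)}h$ and $\varphi_t=\mathcal Ff_t$. Observing $\rho_t$ means observing $\varphi_t(\cdot,0)$. Given $(k,\eta)$, set
\[
a(s)=\int_0^se^{-\gamma u}du,\quad \eta_s=e^{-\gamma s}\eta+a(s)k,\quad Q_s=\int_0^s|\eta_u|^2du,\quad D_s=D_s(k,\eta)=e^{-\tau Q_s/2}.
\]
The force-free semigroup at time $s$ maps $e^{i(k\cdot x+\eta\cdot v)}$ to $D_se^{i(k\cdot x+\eta_s\cdot v)}$. If $\sum|q||\hat\Psi(q)|<\infty$, It\^o's formula therefore gives, for $0\le\delta\le t$,
\begin{equation}\label{eq:duhamel}
\varphi_t(k,\eta)=D_\delta\,\varphi_{t-\delta}(k,\eta_\delta)+\sum_q\hat\Psi(q)\int_0^\delta D_s\,(q\cdot\eta_s)\,\varphi_{t-s}(k+q,\eta_s)\,ds .
\end{equation}
For $s\le1$, the substitution $y=e^{\gamma u}a(u)$ shows that $Q_s\ge e^{-3\gamma}\int_0^s|\eta+yk|^2dy$. Hence
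\begin{equation}\label{eq:Q}
Q_s\ge c_0\,(s|\eta|^2+s^3|k|^2),\qquad |\eta_s|\le|\eta|+s|k|\le C\sqrt{Q_s/s}\qquad(0<s\le1).
\end{equation}

We use two further standard facts.

\emph{Continuity.} For each Brownian path, Gr\"onwall's lemma shows that the solution of \eqref{eq:sde} depends continuously on $(\Psi,\gamma,\tau)$ and on the initial point. So $\m\mapsto\mathbf P$ is weakly continuous, and $\varphi_t(k,\eta)$ is jointly continuous in $(\m,t,\eta)$.

\emph{Uniqueness.} The Fokker--Planck equations below have Lipschitz drift and a diffusion matrix that depends only on time. Given an initial value, each has at most one weakly continuous solution among bounded families of complex measures. To see this, mollify $\nabla\Psi$ and test against solutions of the resulting backward equation. Their gradients are bounded uniformly in the mollification, so the error tends to zero.

\section{Proofs for Recovery of the Force}\label{app:force}
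Theorem~\ref{thm:force} follows from Proposition~\ref{prop:analytic} and the next result. We deduce the theorem first.

\begin{proposition}[Long-time behavior]\label{prop:long}
There is a positive solution of $\dot\vartheta=\tau-2\gamma\vartheta$ on $[1,\infty)$ such that the probability densities $\nu_t\propto e^{-\Psi/\vartheta(t)}$ satisfy $\int_1^\infty\|\rho_t-\nu_t\|^2dt<\infty$. If $\gamma=0$, then also $\int_1^\infty t\,\|\rho_t-\nu_t\|^2dt<\infty$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:force}]
By Proposition~\ref{prop:analytic}, $\rho_t=\rho_t'$ for all $t$. Hence $\int_1^\infty\|\nu_t-\nu'_t\|^2dt<\infty$. Since $\nu_t$ converges uniformly to $\nu_\infty\propto e^{-2\gamma\Psi/\tau}$, we get $\gamma\Psi/\tau=\gamma'\Psi'/\tau'$. This settles the case $\gamma,\gamma'>0$.

If $\gamma=0$, then
\begin{equation}\label{eq:expansion}
\nu_t=1-\Psi/(\tau t)+O(t^{-2}).
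\end{equation}
If also $\gamma'=0$, then $\int_1^\infty t\|\nu_t-\nu_t'\|^2dt<\infty$, which forces $\Psi/\tau=\Psi'/\tau'$. If instead $\gamma'>0$, then $\Psi'=0$, and $\|\rho'_t-1\|^2\le\sum_{k\ne0}D'_t(k,0)^2$ decays exponentially. So $\int_1^\infty t\|\nu_t-1\|^2dt<\infty$, and \eqref{eq:expansion} gives $\Psi=0$. The case $\gamma>0=\gamma'$ is symmetric.
\end{proof}

\subsection{Energy estimates}
Let $\cH=L^2(\T\times\R^d)$ with complex scalars. Let $\cV\subset\cH$ have norm $\|h\|_\cV^2=\|h\|^2+\|\nabla_vh\|^2+\|vh\|^2$, and let $\cV^*$ be its dual. Call a bounded measurable family $\mathcal A(s):\cV\to\cV^*$, indexed by a compact interval $I$, \emph{coercive} if $\operatorname{Re}\langle \mathcal A(s)h,h\rangle\ge c_0\|h\|_\cV^2-C\|h\|^2$.

Lions' theorem \citep[Ch.~3]{lions} states that for such a family, for $r\in L^2(I;\cV^*)$ and for an initial value in $\cH$, the equation $\partial_sh+\mathcal Ah=r$ has a unique solution with $h\in L^2(I;\cV)$ and $\partial_sh\in L^2(I;\cV^*)$. Every function with this regularity lies in $C(I;\cH)$ and satisfies $\frac d{ds}\|h\|^2=2\operatorname{Re}\langle\partial_sh,h\rangle$. We need the following variant; compare \citet{degond}.

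\begin{lemma}\label{lem:energy}
Let $\mathcal A$ be coercive, $h_0\in\cH$ and $r\in L^2(I;\cV^*)$. The equation $\partial_sh+v\cdot\nabla_xh+\mathcal Ah=r$ has a unique solution in $L^2(I;\cV)\cap C(I;\cH)$ with initial value $h_0$. The solution is a bounded linear function of $(h_0,r)$, and $\frac d{ds}\|h\|^2=2\operatorname{Re}\langle r-\mathcal Ah,h\rangle$.
\end{lemma}
\begin{proof}
Let $\Pi_n$ project onto the spatial modes $|k|\le n$. It is a contraction of $\cV$, $\cH$ and $\cV^*$, tends strongly to the identity, and commutes with $v\cdot\nabla_x$. On $\Pi_n\cV$, the operator $v\cdot\nabla_x$ is skew-symmetric and bounded into $\cH$. Lions' theorem solves the projected equation, with bounds in $L^2(I;\cV)$ independent of $n$. A weak limit solves the full equation.

Now let $h\in L^2(I;\cV)$ be any solution. Both $u=\Pi_nh$ and $u=(\Pi_n-\Pi_m)h$ have $\partial_su\in L^2(I;\cV^*)$ and satisfy $\frac d{ds}\|u\|^2=2\operatorname{Re}\langle r-\mathcal Ah,u\rangle$. Thus $\Pi_nh$ is Cauchy in $C(I;\cH)$, and the energy identity passes to the limit. Gr\"onwall's lemma gives uniqueness and the bound.
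\end{proof}

\begin{lemma}\label{lem:start}
For $t_0>0$ and all small $\kappa>0$, the law $f_{t_0}$ has a density and $e^{\kappa|v|^2}f_{t_0}\in\cH$.
\end{lemma}
\begin{proof}
Let $\E^0$ refer to the force-free process started from $\mu$. Its law at time $t_0$ has a bounded density, because $D_{t_0}$ is integrable by \eqref{eq:Q}. Its velocity is sub-Gaussian. Since $\nabla\Psi$ is bounded, the Girsanov density $Z$ on $[0,t_0]$ has all moments. For $u\ge0$, H\"older's inequality gives
\[
\E\big[e^{\kappa|V_{t_0}|^2}u(X_{t_0},V_{t_0})\big]\le(\E^0Z^4)^{1/4}\big(\E^0e^{4\kappa|V_{t_0}|^2}\big)^{1/4}\big(\E^0u(X_{t_0},V_{t_0})^2\big)^{1/2}\le C\|u\|.\qedhere
\]
\end{proof}

\subsection{Time analyticity: proof of Proposition~\ref{prop:analytic}}
The idea is to rescale the velocity together with time. This leaves the transport term unchanged, and every other term can be perturbed into the complex domain.

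Fix $0<t_0<t_1$. Let $\chi$ be smooth on $I=[t_0,t_1]$, equal to $0$ near $t_0$ and to $1$ near $t_1$. For small real $z$, put $\sigma(s)=s+z\chi(s)$ and $\lambda=\dot\sigma=1+z\dot\chi$. The law $p^z_s$ of $(X_{\sigma(s)},\lambda(s)V_{\sigma(s)})$ solves
\begin{equation}\label{eq:scaled}
\partial_sp+v\cdot\nabla_xp+\nabla_v\cdot(b_zp)=\frac{\tau\lambda^3}2\Delta_vp,\qquad b_z=-\lambda^2\nabla\Psi+(\dot\lambda/\lambda-\gamma\lambda)v .
\end{equation}
Moreover, $p^z_{t_0}=f_{t_0}$ and $p^z_{t_1}=f_{t_1+z}$.

Let $\dot\vartheta=\tau-2\gamma\vartheta$ and $\kappa=1/(4\vartheta)$, so that $\dot\kappa=2\gamma\kappa-4\tau\kappa^2$. By Lemma~\ref{lem:start}, we can take $\vartheta(t_0)$ so large that $h_0=e^{\kappa(t_0)|v|^2}f_{t_0}\in\cH$. In terms of $h=e^{\kappa(s)|v|^2}p$, equation \eqref{eq:scaled} reads $\partial_sh+v\cdot\nabla_xh+\mathcal A_zh=0$, where
\[
\mathcal A_zh=-\dot\kappa|v|^2h+(\nabla_v-2\kappa v)\cdot(b_zh)-\frac{\tau\lambda^3}2(\nabla_v-2\kappa v)^2h .
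\]
Each term contains at most two factors of the form $v_j$ or $\partial_{v_j}$. So $z\mapsto \mathcal A_z$ extends holomorphically to a complex disc, with values in the bounded operators from $L^2(I;\cV)$ to $L^2(I;\cV^*)$. Integration by parts gives
\begin{equation}\label{eq:coercive}
\operatorname{Re}\langle \mathcal A_0h,h\rangle=\frac\tau2\|\nabla_vh\|^2+2\tau\kappa^2\|vh\|^2-\frac{\gamma d}2\|h\|^2+2\kappa\int v\cdot\nabla\Psi\,|h|^2 .
\end{equation}
Thus $\mathcal A_0$ is coercive.

Apply Lemma~\ref{lem:energy} to $\mathcal A_0$ with $r=(\mathcal A_0-\mathcal A_z)h$. For small complex $z$, a Neumann series gives a solution $h^z$ with initial value $h_0$, holomorphic in $z$ with values in $L^2(I;\cV)\cap C(I;\cH)$. For real $z$, uniqueness for \eqref{eq:scaled} gives $e^{-\kappa|v|^2}h^z=p^z$. Hence $z\mapsto e^{-\kappa(t_1)|v|^2}h^z(t_1)\in L^1$ is a holomorphic extension of $z\mapsto f_{t_1+z}$. \qed

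\subsection{Long-time behavior: proof of Proposition~\ref{prop:long}}
Take $\vartheta$, $\kappa$ and $h=e^{\kappa|v|^2}f$ as above, with $t_0=1$, $z=0$ and $t_1$ arbitrary. Let $M_t(v)$ be the density of $\mathcal N(0,\vartheta(t)I_d)$, and write $f_t=u_t\nu_tM_t$. The densities $\nu_t$ are bounded above and below uniformly in $t\ge1$. The function $\beta_t=\partial_t\log\nu_t$ satisfies $|\beta_t|\le C|\dot\vartheta|/\vartheta^2\le Ct^{-2}$. Define
\[
Y(t)=\int(u-1)^2\nu M,\qquad \mathcal I(t)=\int|\nabla_vu|^2\nu M,\qquad R(t)=\sum_{k\ne0}|\mathcal F(u_tM_t)(k,0)|^2 .
\]
Here $R$ is the variance of $\rho_t/\nu_t$ under the uniform measure. It dominates, up to a constant, the variance under $\nu_t$. Using also the Gaussian Poincar\'e inequality in $v$, we get
\begin{equation}\label{eq:poincare}
\|\rho_t-\nu_t\|^2\le CR,\qquad Y\le\vartheta\,\mathcal I+CR .
\end{equation}

\emph{Step 1: dissipation.} The function $\tilde h=u\sqrt{\nu M}=(2\pi\vartheta)^{d/4}\nu^{-1/2}h$ solves the equation of Lemma~\ref{lem:energy} for $\mathcal A_0$, with
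\[
r=\big(2\kappa\,v\cdot\nabla\Psi+d\tau\kappa-\gamma d/2-\beta/2\big)\tilde h .
\]
We have $\|\tilde h\|^2=1+Y$ and $\|(\nabla_v+2\kappa v)\tilde h\|^2=\mathcal I$. The energy identity and \eqref{eq:coercive} give $\dot Y=-\tau\mathcal I-\int\beta\tilde h^2$. By Gr\"onwall's lemma $Y$ is bounded. Therefore
\begin{equation}\label{eq:dissipation}
\dot Y\le-\tau\mathcal I+Ct^{-2},\qquad\int_1^\infty\mathcal I\,dt<\infty .
\end{equation}

\emph{Step 2: the position marginal.} A direct computation shows that $w=uM=f/\nu$ solves
\[
\partial_tw+v\cdot\nabla_xw-\gamma\nabla_v\cdot(vw)-\frac\tau2\Delta_vw=MU,\qquad U=\nabla\Psi\cdot\nabla_vu-\beta u ,
\]
and $\int U^2M\le C(\mathcal I+t^{-4})$. For $k\neq0$ we have $D_s(k,0)\le \epsilon(s):=\exp(-\frac\tau2\int_0^sa^2)$, which decays at least exponentially. Duhamel's formula and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:R}
R(t)\le C\epsilon(t-1)^2+C\sum_{k\ne0}\int_0^{t-1}\epsilon(s)\,\big|\mathcal F(MU)_{t-s}(k,a(s)k)\big|^2ds .
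\end{equation}
Put $U_k(v)=\int e^{ik\cdot x}U\,dx$. Then $|\mathcal F(MU)(k,\eta)|^2\le\int|U_k|^2M\,dv$, and these bounds sum over $k$ to $\int U^2M$. So $\int_1^\infty R\,dt<\infty$, which is the first claim.

\emph{Step 3: no friction.} Let $\gamma=0$, so that $a(s)=s$ and $\dot\vartheta=\tau$. By \eqref{eq:poincare} and \eqref{eq:dissipation},
\[
\frac d{dt}\big(\vartheta^{1/2}Y\big)\le-\frac\tau2\vartheta^{1/2}\mathcal I+CR+Ct^{-3/2}.
\]
Hence $\int_1^\infty t^{1/2}\mathcal I\,dt<\infty$. Next, use Plancherel's theorem on the line $\R k$ and the Cauchy--Schwarz inequality on each hyperplane orthogonal to $k$:
\[
\int_\R|\mathcal F(MU)(k,sk)|^2ds=\frac{2\pi}{|k|}\int_\R\Big|\int_{v\cdot k=y|k|}U_kM\Big|^2dy\le\sqrt{\frac{2\pi}\vartheta}\int|U_k|^2M\,dv .
\]
Multiply \eqref{eq:R} by $t$ and integrate, noting that $t\le(t-s)(1+s)$ and that $(1+s)\epsilon(s)$ is bounded. We obtain
\[
\int_1^\infty tR\,dt\le C+C\int_1^\infty t^{1/2}(\mathcal I+t^{-4})\,dt<\infty .
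\]
By \eqref{eq:poincare}, this is the second claim. \qed

\section{Proofs for Identifiability}\label{app:main}
The main technical result is the following.

\begin{proposition}[Recovery of velocities]\label{prop:velocity}
Let $\Psi$ be rich and $c>0$. Let $\m$ and $\m'$ be models with potentials $\Psi$ and $c\Psi$. If $\rho_t=\rho'_t$ at some time $t\in[1/2,1]$, then at that time
\begin{equation}\label{eq:V}
\varphi_t(k,\eta)=\varphi'_t(k,\eta/\sqrt c)\qquad\text{for all }k,\eta .
\end{equation}
\end{proposition}

We define $\cO$ as the set of $C^2$ potentials $\Psi$ with this property: for every $c>0$ and all models with potentials $\Psi$ and $c\Psi$ whose position marginals agree on $[1/2,1]$, identity \eqref{eq:V} holds on $[1/2,1]$. The first example of Section~\ref{sec:examples} shows that $0\notin\cO$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Psi\in\cO$ and $\m'\sim\m$. By Theorem~\ref{thm:force}, $\Psi'=c\Psi$ for some $c>0$. So \eqref{eq:V} holds on $[1/2,1]$. We will use the following consequence of Proposition~\ref{prop:analytic}: two models whose phase-space laws agree on $[1/2,1]$ have the same initial law. It\^o's formula gives
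\begin{equation}\label{eq:ito}
\partial_t\varphi_t=(k-\gamma\eta)\cdot\nabla_\eta\varphi_t-\frac\tau2|\eta|^2\varphi_t-i\eta\cdot\mathcal F(f_t\nabla\Psi).
\end{equation}

\emph{Case 1: $\rho_t$ is not constant in time.} By analyticity it is not constant on $[1/2,1]$. On that interval, \eqref{eq:V} and \eqref{eq:ito} give
\[
\partial_t\varphi_t(k,0)=k\cdot\nabla_\eta\varphi_t(k,0)=c^{-1/2}\,k\cdot\nabla_\eta\varphi'_t(k,0)=c^{-1/2}\,\partial_t\varphi_t(k,0).
\]
Hence $c=1$. It follows that $\Psi'=\Psi$, $f'_t=f_t$ and $\mu'=\mu$. As in \citet{guan}, we now subtract the two evolution equations:
\[
(\gamma-\gamma')\,\eta\cdot\nabla_\eta\varphi_t+\frac{\tau-\tau'}2|\eta|^2\varphi_t=0 .
\]
If $\gamma\ne\gamma'$, integration along rays gives $\varphi_t(k,\eta)=\varphi_t(k,0)e^{-\zeta|\eta|^2}$ for a constant $\zeta$. Then $\nabla_\eta\varphi_t(k,0)=0$, so $\rho_t$ is constant, a contradiction. Thus $\gamma=\gamma'$. Since $\varphi_t(0,\eta)\ne0$ for small $\eta$, also $\tau=\tau'$.

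\emph{Case 2: $\rho_t$ is constant in time.} Proposition~\ref{prop:long} gives $\rho_t=\nu_\infty$. If $\gamma=0$, the same proposition and \eqref{eq:expansion} give $\Psi=0$, which is excluded. So $\gamma>0$, and $\m$ is equivalent to the equilibrium with parameters $(\Psi,\gamma,\tau)$. By the definition of $\cO$, applied with $c=1$, it equals that equilibrium. Theorem~\ref{thm:force} gives $\gamma'>0$ and $\theta'=c\theta$. Now \eqref{eq:V} says that $f'_t$ is the equilibrium law for $(\Psi',\gamma',\tau')$ on $[1/2,1]$. So $\m'$ is an equilibrium too.

It remains to show that $\cO$ is large. Part (i) follows from Proposition~\ref{prop:velocity}.

For (ii), put $\xi_{-q}=\xi_q$ and fix $\omega$ in a countable dense set of directions. By a diagonal argument there is a sequence $q_n$, with $|q_{n+1}|\ge2|q_n|$, along which $\Psi_0$ has a pattern $A_0$ in direction $\omega$. For fixed $L$, the variables $\xi_{l-q_n}$ with $|l|\le L$ and $n$ large are independent. By the Borel--Cantelli lemma, almost surely infinitely many of the blocks $(\xi_{l-q_n})_{|l|\le L}$ lie within $1/L$ of $0$, and infinitely many lie within $1/L$ of $\mathbf 1_{\{0\}}$. Also $\sqrt{|l-q_n|}-\sqrt{|q_n|}\to0$. Letting $L\to\infty$, we see that both $A_0$ and $A_0+\frac\delta2\mathbf 1_{\{0\}}$ are patterns of the random potential. A sequence annihilated by both is zero, so the potential is almost surely rich.

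For (iii), let $K_n$ be the compact set of triples $(\gamma,\tau,\mu)$ with $\gamma+\tau+\tau^{-1}+\|\mu\|_{\psi_2}\le n$. Fix $n$, $k$, and rational $\eta$ and $t\in[1/2,1]$. Consider the potentials $\Psi$ for which some $c\in[1/n,n]$ and two triples in $K_n$ give equal position marginals on $[1/2,1]$, while the two sides of \eqref{eq:V} differ by at least $1/n$. This set is closed in $C^2$, by compactness and the continuity noted in Appendix~\ref{app:fourier}. The complement of $\cO$ is the union of these countably many sets. So $\cO\cap C^r$ is a $G_\delta$. It is dense because it contains \eqref{eq:explicit} for every trigonometric polynomial $\Psi_0$ and every $\delta\ne0$.
\end{proof}

The rest of this appendix proves Proposition~\ref{prop:velocity}. Constants may now depend on the model.

\subsection{Decay of the characteristic function}
\begin{lemma}\label{lem:decay}
Let $\Psi\in\cG$. There is $b>0$ such that, for $t\in[1/4,1]$ and every integer $j\ge0$,
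\[
|\varphi_t(k,\eta)|\le Ce^{-b|\eta|},\qquad (1+|\eta|)^j|\varphi_t(k,\eta)|\le C_j(1+|k|)^{d+2+j}e^{-\sqrt{|k|}} .
\]
\end{lemma}
\begin{proof}
Let $G(x)=\sqrt x-(d+2)\log x$ and $r_0=16(d+2)^2$. On $[r_0,\infty)$, the function $G$ is concave and $\frac1{4\sqrt x}\le G'(x)\le\frac1{2\sqrt x}$. So $g(r)=G(r+r_0)-G(r_0)$ is increasing and subadditive. For $k\in\Z^d$ it satisfies $c_0\sqrt{|k|}\le g(|k|)\le\sqrt{|k|}$. Also $e^{g(r)}$ is comparable to $e^{\sqrt r}(1+r)^{-d-2}$, so
\begin{equation}\label{eq:summable}
\sum_q|q|\,|\hat\Psi(q)|\,e^{g(|q|)}<\infty .
\end{equation}
For $b\in(0,1]$ and $\Lambda>0$, set
\[
\Phi(k,\eta)=\min\{\Lambda,\max(g(|k|),b|\eta|)\},\qquad\alpha(t)=\min(4t,1).
\]
For $0<s\le1$ we claim three inequalities, with $C$ independent of $b$ and $\Lambda$:
\begin{gather*}
\Phi(k,\eta_s)\le\Phi(k+q,\eta_s)+g(|q|),\qquad s\,\Phi(k,\eta)\le C(1+\sqrt{Q_s}),\\
\Phi(k,\eta)\le\Phi(k,\eta_s)+Cb\,(1+Q_s).
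\end{gather*}
The first is subadditivity, and the second follows from \eqref{eq:Q}. The third is trivial if $b|\eta|\le g(|k|)$. Otherwise $|k|\le C|\eta|^2$, and then $|\eta-\eta_s|\le s|k|+\gamma s|\eta|\le C(1+Q_s)$ by \eqref{eq:Q}.

Fix $b$ small enough. Since $\alpha(t)\le\alpha(t-s)+4s$, the three inequalities give
\[
\alpha(t)\Phi(k,\eta)\le\alpha(t-s)\Phi(k+q,\eta_s)+g(|q|)+\tau Q_s/4+C\qquad(0<s\le t\le1).
\]
Let $y(t)=\sup_{k,\eta}e^{\alpha(t)\Phi(k,\eta)}|\varphi_t(k,\eta)|$, which is at most $e^\Lambda$. By \eqref{eq:Q}, $|\eta_s|e^{-\tau Q_s/4}\le Cs^{-1/2}$. So \eqref{eq:duhamel} with $\delta=t$ and \eqref{eq:summable} yield
\[
y(t)\le C+C\int_0^ts^{-1/2}y(t-s)\,ds .
\]
Iterating once and applying Gr\"onwall's lemma bounds $y$ on $[0,1]$ independently of $\Lambda$. Thus $|\varphi_t(k,\eta)|\le Ce^{-\max(g(|k|),b|\eta|)}$ for $t\in[1/4,1]$. This contains the first bound of the lemma. The second follows by treating the cases $b|\eta|\le2g(|k|)$ and $b|\eta|>2g(|k|)$ separately.
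\end{proof}

\subsection{The response at high frequency}
At very high spatial frequency, the initial data have been damped away. What remains is the response of the low frequencies of $f_t$ to the ripples of $\Psi$. The limit below involves neither $\gamma$ nor $\tau$, which allows us to compare different models.

\begin{lemma}\label{lem:response}
Let $\Psi\in\cG$, let $q_n$, $\omega$ and $A$ satisfy \eqref{eq:pattern}, and write $N=|q_n|$. For $t\in[1/2,1]$, $k_0\in\Z^d$ and $r\ge0$,
\[
\lim_{n\to\infty}e^{\sqrt N}\varphi_t(q_n+k_0,r\omega)=-\sum_lA(l)\int_r^\infty u\,\varphi_t(k_0+l,u\omega)\,du .
\]
For every $j$ and all large $n$, the expression under the limit is bounded by $C(1+r)^{-j}$, with $C$ independent of $n$ and $r$.
\end{lemma}
\begin{proof}
Fix $j$. On the half-space $\omega\cdot\eta\ge0$, let $W(\eta)=(1+\omega\cdot\eta)^j$. For $L\ge1$ and $t_1\in[1/4,1]$, define
\[
E_n(L,t_1)=\sup\big\{e^{\sqrt N}W(\eta)|\varphi_t(k,\eta)|:\ |k-q_n|\le LN^{1/3},\ \omega\cdot\eta\ge0,\ t_1\le t\le1\big\}.
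\]
For $k$ in this range, $\sqrt{|k|}=\sqrt N+o(1)$. Lemma~\ref{lem:decay} therefore gives
\begin{equation}\label{eq:crude}
E_n(L,1/4)\le CN^{d+2+j}.
\end{equation}
We remove the power of $N$ by iteration. Put $n_*=3(d+2+j)$ and $\delta=1/(4n_*+4)$.

Let $(k,\eta)$ be in the above range and $t\in[t_1+\delta,1]$. For large $n$ we have $\omega\cdot k\ge N/2$, so for $s\le1$
\begin{equation}\label{eq:halfspace}
\omega\cdot\eta_s\ge e^{-\gamma}(\omega\cdot\eta+Ns/2).
\end{equation}
Thus $\eta_s$ stays in the half-space, and $W(\eta)\le CW(\eta_s)$. Multiply \eqref{eq:duhamel} by $e^{\sqrt N}W(\eta)$. By \eqref{eq:Q} and Lemma~\ref{lem:decay}, the first term is at most $Ce^{\sqrt N-c_0\delta^3N^2}=o(1)$. We split the sum over $q$ into three parts, which are disjoint for large $n$.

\emph{(a) $|q|\le N^{1/3}$.} By \eqref{eq:Q},
\[
\int_0^\delta D_s|\eta_s|\,ds\le C\int_0^\infty s^{-1/2}e^{-c_0s^3N^2}ds\le CN^{-1/3}.
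\]
Since $\sum|q||\hat\Psi(q)|<\infty$, this part is at most $CN^{-1/3}E_n(L+1,t_1)$.

\emph{(b) $|k+q|\le N^{1/3}$.} Here $|q|=N+O(N^{1/3})$, so $e^{\sqrt N}|q||\hat\Psi(q)|\le CN$. Apply Lemma~\ref{lem:decay} with exponent $j+3$, together with \eqref{eq:halfspace}. The integrand of the $q$th term is at most
\begin{equation}\label{eq:dominate}
C\,(1+|k+q|)^{d+5+j}\,e^{-\sqrt{|k+q|}}\,\frac N{(1+Ns)^2}.
\end{equation}
So this part is at most $C$.

\emph{(c) $\ell:=\min(|q|,|k+q|)>N^{1/3}$.} For $0\le y\le x$ we have $\sqrt{x+y}\le\sqrt x+\frac12\sqrt y$. Hence $\sqrt{|q|}+\sqrt{|k+q|}\ge\sqrt{|k|}+\frac12\sqrt\ell$. Also $\max(|q|,|k+q|)\le\ell+2N\le3\ell^3$. By Lemma~\ref{lem:decay}, the $q$th term is at most $C\ell^Ce^{-\sqrt\ell/2}$. The sum of these terms is $o(1)$.

Altogether, for large $n$,
\[
E_n(L,t_1+\delta)\le CN^{-1/3}E_n(L+1,t_1)+C .
\]
Starting from \eqref{eq:crude} and iterating $n_*$ times gives $E_n(L,1/2-\delta)\le C$ for each fixed $L$. This proves the asserted bound. It also shows that part (a) is $o(1)$ when $t\ge1/2$.

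So only part (b) contributes to the limit. Take $k=q_n+k_0$ and $\eta=r\omega$, and substitute $q=l-q_n$ and $s=u/N$. For fixed $l$ and $u$,
\[
e^{\sqrt N}\hat\Psi(q)\to A(l),\qquad\eta_s\to(r+u)\omega,\qquad D_s\to1,\qquad q\cdot\eta_s/N\to-(r+u).
\]
Moreover $\varphi_{t-s}(k+q,\eta_s)\to\varphi_t(k_0+l,(r+u)\omega)$. Dominated convergence, justified by \eqref{eq:dominate}, gives the formula.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:velocity}}
Fix a direction $\omega$ from the definition of richness. Define
\[
O_0(k)=\varphi_t(k,0),\qquad O_m(k)=\int_0^\infty r^{2m-1}\varphi_t(k,r\omega)\,dr\quad(m\ge1),
\]
and define $O'_m$ likewise for $\m'$. These sequences lie in $\ell^1(\Z^d)$ by Lemma~\ref{lem:decay}.

Let $A$ be a pattern of $\Psi$ in direction $\omega$, along a sequence $q_n$. Lemma~\ref{lem:response} with $j=2m+1$, dominated convergence and Fubini's theorem give
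\begin{equation}\label{eq:ladder}
e^{\sqrt{|q_n|}}\,O_m(q_n+k)\longrightarrow-\frac1{\max(1,2m)}\sum_lA(l)\,O_{m+1}(k+l).
\end{equation}
The same holds for $O_m'$, with $A$ replaced by $cA$.

We claim that $O_m=c^mO'_m$ for all $m$. For $m=0$ this is the hypothesis $\rho_t=\rho'_t$. Suppose it holds for $m$. Evaluate it at $q_n+k$ and apply \eqref{eq:ladder} to get
\[
\sum_lA(l)\,\big(O_{m+1}-c^{m+1}O'_{m+1}\big)(k+l)=0
\]
for every $k$ and every pattern $A$ in direction $\omega$. Richness gives the claim for $m+1$.

Now fix $k$ and let $\Delta(r)=\varphi_t(k,r\omega)-\varphi'_t(k,r\omega/\sqrt c)$. The claim says that $\int_0^\infty r^{2m-1}\Delta(r)\,dr=0$ for all $m\ge1$. So every moment of the even function $r\mapsto|r|\Delta(|r|)$ on $\R$ vanishes. This function decays exponentially by Lemma~\ref{lem:decay}. Its Fourier transform is therefore analytic in a strip and vanishes to infinite order at $0$. Hence $\Delta=0$. The directions $\omega$ are dense and characteristic functions are continuous, so \eqref{eq:V} follows. \qed

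\section{Proof of Consistency}\label{app:consistency}
\begin{proof}[Proof of Theorem~\ref{thm:consistency}]
The sublevel sets of $J$ are compact, by the compact embedding $H^s\subset C^2$ and Prokhorov's theorem. The function $\mathrm{Fit}$ is continuous and nonnegative. So minimizers exist.

By independence, $\hat S_{n,k}$ has variance at most $\sum_i\Delta t_i^2\le h_T$. Since $|\partial_t\varphi_t(k,0)|\le|k|\,\E|V_t|$, its bias is at most $C(1+|n|+|k|)h_T$. Hence $\E\,\mathrm{Fit}(\m)\le Ch_T$, and $\mathrm{Fit}(\m)\le\lambda_T$ with probability tending to one. On that event,
\[
\lambda_T^{-1}\mathrm{Fit}(\hat\m_T)+J(\hat\m_T)\le1+J(\m).
\]
Thus $\hat\m_T$ lies in the compact set $K=\{J\le1+J(\m)\}$, and $\Gamma(\hat\m_T)\le C\lambda_T$, where
\[
\Gamma(\m')=\sum_{n,k}2^{-|n|-|k|}|S_{n,k}(\m')-S_{n,k}(\m)|^2 .
\]
The function $\Gamma$ is continuous and vanishes only if $\m'\sim\m$. By Theorem~\ref{thm:main}, this means $\m'=\m$. So $\Gamma$ is bounded away from zero on $K$ outside any neighborhood of $\m$, and $\hat\m_T\to\m$ in probability. Convergence of the path laws follows from the continuity of $\m\mapsto\mathbf P$.
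\end{proof}

\end{document}
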